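# A near-optimal dwell time for data-based stabilization of piecewise quadratically stabilizable linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization, from exact state measurements, of a discrete-time linear system with $n$ states and $m$ inputs whose bounded matrices are unknown and may jump at every step. We assume that time splits into unknown intervals, on each of which some unknown gain makes some unknown quadratic norm contract at a given rate $\rho<1$. Bounds on the input matrix, the gains and the conditioning of the norms are known. We construct an event-triggered controller whose update is always feasible and needs no excitation assumption. Let $\gamma=\ln(1/\rho)$ and $d=m+(n-1)/2$. As $\gamma\to0$, an average interval length of order $\gamma^{-d}\ln(1/\gamma)$ ensures uniform global exponential stability. Conversely, every deterministic causal controller needs a length of order $\gamma^{-d}$. The conditions that Iannelli and Postoyan impose along closed-loop solutions are thus replaced, for a new update law, by a condition on the plant alone, with a dwell time that is optimal up to one logarithm. We do not claim computational efficiency.

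## I. Introduction

A controller for an unknown linear time-varying (LTV) plant must recognize from data when its feedback has become inadequate, and must then find a better one. Iannelli and Postoyan [1] describe this process as a hybrid discrete-time system [2]. They monitor a Lyapunov function and start an *episode*, in which the gain is redesigned, when the function does not decrease fast enough. Their main theorem [1, Thm. 2] places no explicit limit on the speed of the plant. It assumes, however, that a product of growth factors is suitably bounded along every closed-loop solution. Its dwell-time version [1, Thm. 4] also assumes that the redesign is feasible whenever it is requested. We ask for a property of the plant that gives uniform exponential stability in advance, and for the least dwell time that such a guarantee needs.

Existing a priori guarantees typically restrict the motion of the matrices. Known bounds on their variation are used in [3], [4]. Estimation and convex body chasing tolerate small cumulative variation within a known convex set of models [5]–[7]. A second line of work tries candidate controllers and discards those that misbehave [8]–[10], sometimes many at once [11]. It has been extended to plants with rare changes or slow drift [12]. The quantitative bounds in [13], [14] grow polynomially with the number of candidates, and a grid of gains fine enough for a stability margin $\gamma$ has of order $\gamma^{-nm}$ points. We know of no result that determines the required dwell time when the matrices vary arbitrarily fast and only their *stabilizer* changes rarely.

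We determine this dwell time up to a logarithm, for quadratically stabilizing gains with known bounds and for deterministic controllers. The exponent is

$$d:=m+\frac{n-1}{2},$$

which is smaller than $nm$ for all $n\ge2$. We first show that the update law of [1] has to be changed, because it cannot modify a gain that has been in use for one full data window (Section III). We then define the plant class (Section IV). The new controller keeps a list of candidate gains and Lyapunov matrices and monitors a minimum of weighted quadratic norms (Section V). The weights ensure that every violation of the decrease condition refutes a definite fraction of the list (Section VI). This gives the stability theorem, and we prove a lower bound with the same exponent (Section VII). Section VIII contains an example.

Several ingredients come from earlier work. The hybrid model and the form of the trigger are those of [1]. Counting refuted fractions is the halving argument of online learning [15], in its version with partial feedback [16]. Approximation by envelopes of quadratics, with half the dimension as exponent, is familiar from max-plus methods [17]. Our weights were suggested by the balanced points of [18] and are computed by an ascending auction in the spirit of [19]. The lower bound is a linear analogue of the combination locks of reinforcement learning, see e.g. [20].

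Compared with [1], the guarantee has a price. The gain depends on the direction of the state, prior bounds are needed, and the size of the list is exponential in $n(n+m)$.

## II. Notation

We write $|x|$ for the Euclidean norm, $|x|_S=(x^\top Sx)^{1/2}$ for symmetric $S\succ0$, $\|\cdot\|$ for the spectral norm, and $\#E$ for the cardinality of $E$. The first coordinate vector is $\mathbf e_1$. Inequalities between vectors are componentwise.

A $\theta$-net of a set is a subset that comes within distance $\theta$ of all its points. We use two standard volume bounds. A subset of a ball of radius $R$ in a $D$-dimensional normed space has a $\theta$-net with at most $(1+2R/\theta)^D$ points. The unit sphere of $\mathbb R^n$ has one with at most $2n(1+2/\theta)^{n-1}$ points.

## III. Background

### A. Hybrid discrete-time systems

Following [1], [2], we consider systems

$$q^+=f(q),\quad q\in\mathcal C,\qquad\qquad q^+\in G(q),\quad q\in\mathcal D. \tag{1}$$

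Solutions are indexed by $(k,j)$, where $k$ counts the physical steps, governed by $f$, and $j$ counts the episodes, governed by $G$. The plant state $x$ is a component of $q$. The set $\mathcal A=\{q:x=0\}$ is *uniformly globally exponentially stable* (UGES) if there are $c_1\ge1$ and $c_2>0$ such that all solutions satisfy

$$|x(k,j)|\le c_1e^{-c_2(k+j)}|x(0,0)|.$$

### B. A limitation of robust gain updates

In [1], the input is $u=Kx$, and matrices $\widehat X$ and $U$ store the last $T$ states and inputs. An episode leaves the data unchanged and selects $K'$, $S'\succ0$, $F'\succ0$, $a_1'$, $a_2'$ satisfying [1, Property 1]. This property says that, for all $t\ge0$ and all matrices $M_A,M_B$,

$$DD^\top\preceq F'+tS'^{-1}\ \Longrightarrow\ |(M_A+M_BK')x|_{S'}^2\le(a_1'+a_2't)|x|_{S'}^2\quad\forall x. \tag{2}$$

Here $D=M_A\widehat X+M_BU-Y$, where $Y$ does not depend on $M_A,M_B$.

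**Proposition 1.** Consider the scheme of [1] with any update satisfying (2). If $U=K\widehat X$ at some hybrid time, then $K$ is constant from that time on. □

**Proof.** Physical steps preserve both $K$ and the identity $U=K\widehat X$. At an episode, choose $t$ with $YY^\top\preceq tS'^{-1}$. For any $M_B$, the choice $M_A=-M_BK$ gives $D=-Y$. By (2), $M_B(K'-K)$ is bounded uniformly in $M_B$. Hence $K'=K$. ■

The identity $U=K\widehat X$ holds after any $T$ consecutive steps with the same gain. It also holds for the admissible initial condition $K=0$, $U=0$, from which $u\equiv0$. So the UGES condition of [1, Thm. 2(iii)], which ranges over all solutions, can hold only if the uncontrolled plant is exponentially stable. We therefore keep the framework of [1] but abandon (2).

## IV. Hybrid modeling and objectives

### A. Plant

Fix $\rho\in(0,1)$, $\mu>1$, $r>0$, $b>0$ and $a\ge\mu+br$. A *plant* is a system

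$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad \|A(k)\|\le a,\quad\|B(k)\|\le b, \tag{3}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The controller knows $\rho,\mu,r,b$ and measures $x$. It never observes $A(k)$ or $B(k)$. Let

$$\mathcal Q:=\{(K,S):\ \|K\|\le r,\ \ I\preceq S\preceq\mu^2I\}.$$

**Definition 1.** A pair $(K,S)\in\mathcal Q$ *certifies* $(A,B)$ if $|(A+BK)x|_S\le\rho|x|_S$ for all $x$. A *regime* is a set of consecutive times that is either a singleton or such that one element of $\mathcal Q$ certifies all its pairs $(A(k),B(k))$. Let $\nu(l,k)$ be the least number of regimes that partition $\{l,\dots,k-1\}$. For $\tau,\nu_0\ge1$, the class $\mathcal P(\tau,\nu_0)$ consists of the plants with

$$\nu(l,k)\le\nu_0+(k-l)/\tau\qquad\text{for all }0\le l\le k. \tag{4}$$

□

Condition (4) is an average dwell-time condition on a schedule of gains and Lyapunov matrices that only has to exist. Within a regime, the matrices may make large jumps at every step. Singleton regimes allow occasional pairs that are not even stabilizable.

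### B. Hybrid model

The closed-loop state is $q=(x,\kappa,\hat x,\hat u,\mathcal L,w,\chi)$. The counter $\kappa$ is the time argument of the plant, and $(\hat x,\hat u)$ are the previous state and input. The controller variables are a list $\mathcal L$ of candidates and a weight vector $w$. The toggle $\chi\in\{0,1\}$ separates episodes. With $u=\varphi(x,\mathcal L,w)$, we set

$$\begin{aligned}f(q)&=(A(\kappa)x+B(\kappa)u,\ \kappa+1,\ x,\ u,\ \mathcal L,\ w,\ 1),\\ G(q)&=\{(x,\ \kappa,\ \hat x,\ \hat u,\ \mathcal L^+,\ w^+,\ 0)\}.\end{aligned} \tag{5}$$

### C. Design objective

We seek a feedback $\varphi$, an update $(\mathcal L^+,w^+)$ and sets $\mathcal C,\mathcal D$ that make $\mathcal A$ UGES for every plant in $\mathcal P(\tau,\nu_0)$, with $\tau$ as small as possible. The design has one parameter $\varepsilon\in(0,1]$. We put

$$\delta:=\varepsilon/6,\qquad\sigma:=\rho e^{\varepsilon}.$$

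## V. Controller design

### A. Data-based test

Take a $\rho\delta/(2\mu b)$-net of the gains in $\mathcal Q$ and a $\delta/2$-net of its Lyapunov matrices, both in the spectral norm. Their product is the family of *candidates* $(K_h,S_h)$, $h\in\mathcal N$. Its size satisfies

$$N:=\#\mathcal N\le\Big(1+\frac{4\mu br}{\rho\delta}\Big)^{nm}\Big(1+\frac{4\mu^2}{\delta}\Big)^{n(n+1)/2}. \tag{6}$$

A *list* is a nonempty subset of $\mathcal N$. Candidate $h$ *passes* the transition $(x,u,x^+)$ if

$$|x^+|_{S_h}\le\rho e^{\delta}|x|_{S_h}+\mu b\,|u-K_hx|, \tag{7}$$

and *fails* it otherwise. The test applies whether or not the gain $K_h$ was used.

**Lemma 1.** For each $(K,S)\in\mathcal Q$, there is a candidate that passes every transition $(x,u,Ax+Bu)$ such that $\|B\|\le b$ and $(K,S)$ certifies $(A,B)$. □

**Proof.** Let $K_h$ and $S_h$ be net points nearest to $K$ and $S$. Since $S,S_h\succeq I$, each of these two matrices is at most $1+\delta/2$ times the other. Hence

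$$|(A+BK)x|_{S_h}\le\rho(1+\delta/2)|x|_{S_h}.$$

Also, $|B(u-Kx)|_{S_h}\le\mu b|u-K_hx|+\rho\delta|x|/2$. Add the two bounds and use $|x|\le|x|_{S_h}$ and $1+\delta\le e^\delta$. ■

### B. Lyapunov function

Let $z_1,\dots,z_J$ be a $\sqrt\delta/(4\mu^4)$-net of the unit sphere of $\mathbb R^n$ with

$$J\le2n\,(9\mu^4)^{n-1}\,\delta^{-(n-1)/2}. \tag{8}$$

For $w\in\mathbb R^J$, define

$$P_i:=2\mu^2I-(2\mu^2-1)z_iz_i^\top,\qquad V(x,w):=\min_{1\le i\le J}e^{w_i}|x|_{P_i}.$$

Since $I\preceq P_i\preceq2\mu^2I$,

$$e^{\min_iw_i}|x|\le V(x,w)\le\sqrt2\,\mu\,e^{\min_iw_i}|x|. \tag{9}$$

The next lemma shows that a mesh of order $\sqrt\delta$ gives accuracy $\delta$. It accounts for the term $(n-1)/2$ in $d$, and is proved in the appendix.

**Lemma 2.** If $I\preceq S\preceq\mu^2I$ and $x\ne0$, there is an index $i$ such that

$$\frac{|y|_S}{|y|_{P_i}}\le e^\delta\frac{|x|_S}{|x|_{P_i}}\qquad\text{for all }y\neq0.$$

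□

Let $\ell_{hi}$ be the least integer multiple of $\delta$ such that $|y|_{S_h}\le e^{\ell_{hi}}|y|_{P_i}$ for all $y$. Taking $y=z_i$ shows that $\ell_{hi}\ge0$. Also, $\ell_{hi}\le\ln\mu+\delta\le\mu$. Define

$$\psi_h(w):=\max_i(w_i-\ell_{hi}),\qquad\mathcal G_i(\mathcal L,w):=\{h\in\mathcal L:\ w_i-\ell_{hi}=\psi_h(w)\}.$$

The groups $\mathcal G_i$ may overlap.

By Lemma 2, for every $h$ and $y$ there is an $i$ with $e^{\ell_{hi}}|y|_{P_i}\le e^{2\delta}|y|_{S_h}$. As $w_i\le\psi_h(w)+\ell_{hi}$, it follows that

$$V(y,w)\le e^{\psi_h(w)+2\delta}|y|_{S_h}\qquad\text{for all }h\text{ and }y. \tag{10}$$

Conversely, if $i$ attains the minimum in $V(x,w)$, the definition of $\ell_{hi}$ gives

$$e^{\psi_h(w)}|x|_{S_h}\le V(x,w)\qquad\text{for all }h\in\mathcal G_i(\mathcal L,w). \tag{11}$$

So if the norm of any one member of this group decreases along a transition from $x$, then $V$ decreases at the same rate, up to the factor $e^{2\delta}$. We now make all the groups large.

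### C. Weights

We call $w\in(\delta\mathbb Z)^J$ *balanced* for the list $\mathcal L$ if

$$\#\mathcal G_i(\mathcal L,w)\ge\frac{\#\mathcal L}{2J}\qquad\text{for all }i. \tag{12}$$

Starting from any $w\in(\delta\mathbb Z)^J$, repeat the following step as long as (12) fails: add $\delta$ to $w_i$ for the first index $i$ that violates it. Denote the result by $W(\mathcal L,w)$.

**Lemma 3.** The following hold for every list $\mathcal L$.

(i) There is $w^*\in(\delta\mathbb Z)^J$ with $\#\mathcal G_i(\mathcal L,w^*)\ge\#\mathcal L/J$ for all $i$.

(ii) If $w$ is balanced, then $|w_i-w_l|\le\mu$ for all $i,l$.

(iii) The procedure terminates, and $w\le W(\mathcal L,w)\le\bar w$ for every balanced $\bar w\ge w$. □

**Proof.** For $h\in\mathcal L$, membership in $\mathcal G_i(\mathcal L,w)$ is equivalent to

$$w_i-w_l\ge\ell_{hi}-\ell_{hl}\qquad\text{for all }l. \tag{13}$$

(i) Consider the continuous function

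$$\Phi(w)=\frac1{\#\mathcal L}\sum_{h\in\mathcal L}\psi_h(w)-\frac1J\sum_iw_i,\qquad w\in\mathbb R^J.$$

It is unchanged when a common constant is added to all coordinates. On the hyperplane $\sum_iw_i=0$, it is at least $\max_iw_i-\mu$. It therefore has a global minimizer. There, its right derivative in coordinate $i$ equals $\#\mathcal G_i/\#\mathcal L-1/J$ and is nonnegative. Round each coordinate up to $\delta\mathbb Z$. This preserves every valid inequality (13), because the right-hand sides belong to $\delta\mathbb Z$.

(ii) Each $\mathcal G_i$ is nonempty. Apply (13) to one of its members and use $0\le\ell_{hi},\ell_{hl}\le\mu$.

(iii) A balanced $\bar w\ge w$ exists, since we can add a common multiple of $\delta$ to the coordinates of $w^*$. Fix any such $\bar w$. If the current vector satisfies $w\le\bar w$ and $w_i=\bar w_i$, then $\mathcal G_i(\mathcal L,w)\supseteq\mathcal G_i(\mathcal L,\bar w)$ by (13), so $w_i$ is not raised. The iterates thus stay below $\bar w$, and the procedure stops. ■

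### D. Intra-episodic control design

The input is chosen close to the proposals of many members of the relevant group, at all scales simultaneously.

**Lemma 4.** For every list $\mathcal G$ and every $x\ne0$, there is $g\in\mathcal G$ such that

$$\#\{h\in\mathcal G:\ |(K_g-K_h)x|\le s|x|\}\ge\Big(\frac{s}{4r}\Big)^m\#\mathcal G\qquad\text{for all }s\in[0,4r]. \tag{14}$$

□

**Proof.** We use a Vitali covering argument. The points $p_h=K_hx/|x|$ lie in the ball of radius $r$ about the origin of $\mathbb R^m$. Suppose that each $g$ violates (14) at some $s_g$. Necessarily $0<s_g<2r$.

Repeatedly select, among the points not yet covered, one with the largest $s_g$, and cover the closed ball of radius $s_g$ about it. The selected balls with halved radii are disjoint and lie in the ball of radius $2r$ about the origin. Comparing volumes gives $\sum(s_g/4r)^m\le1$, where the sum is over the selected $g$. Since the selected balls cover all the points,

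$$\#\mathcal G<\sum(s_g/4r)^m\,\#\mathcal G\le\#\mathcal G,$$

a contradiction. ■

Let $w$ be balanced for $\mathcal L$. For $x\ne0$, take the first $i$ that attains the minimum in $V(x,w)$, and then the first $g$ given by Lemma 4 for $\mathcal G=\mathcal G_i(\mathcal L,w)$. Define

$$\varphi(x,\mathcal L,w):=K_gx,\qquad\varphi(0,\mathcal L,w):=0.$$

In particular $|u|\le r|x|$, and no probing signal is added.

## VI. Episode-triggering

### A. Sets $\mathcal C$ and $\mathcal D$ and overall model

The state space consists of all $q$ in which $\mathcal L$ is a list and $w$ is balanced for it. We let

$$\mathcal D:=\{q:\ \chi=1\ \text{ and }\ V(x,w)>\sigma V(\hat x,w)\},$$

and let $\mathcal C$ be the complement of $\mathcal D$. At an episode, $\mathcal L^+$ consists of the members of $\mathcal L$ that pass $(\hat x,\hat u,x)$. If none passes, we set $\mathcal L^+=\mathcal N$ and call the episode a *reset*. In both cases $w^+=W(\mathcal L^+,w)$.

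We denote the resulting system (1), (5) by $\mathcal H$. By Lemma 3, its update is defined for all data. Every episode is followed by a physical step. Hence maximal solutions are defined for all $k$ and satisfy $j\le k+1$.

### B. Lyapunov properties

Define

$$\Lambda:=\frac{8\mu(a+br)}{\rho},\qquad H:=1+\log_2N.$$

The first property relates the size of a violation to the number of candidates it refutes.

**Proposition 2.** Let $w$ be balanced for $\mathcal L$. Let $u=\varphi(x,\mathcal L,w)$ and $x^+=Ax+Bu$, with $\|A\|\le a$ and $\|B\|\le b$. Suppose that $V(x^+,w)>\sigma V(x,w)$, and define $\xi>\varepsilon$ by $V(x^+,w)=\rho e^\xi V(x,w)$. Then a fraction at least $(\xi/\Lambda)^m/(2J)$ of $\mathcal L$ fails $(x,u,x^+)$. □

**Proof.** We have $x\neq0$, since $x=0$ gives $x^+=0$. By (9), $\xi\le\ln(\sqrt2\mu(a+br)/\rho)\le\Lambda$. So $s:=4r\xi/\Lambda$ belongs to $[0,4r]$. It also satisfies $\mu bs\le\rho\xi/2$.

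Let $i$ be the index used by $\varphi$. By (12) and (14), at least $(\xi/\Lambda)^m\#\mathcal L/(2J)$ members $h$ of $\mathcal G_i(\mathcal L,w)$ satisfy $|u-K_hx|\le s|x|$. If one of them passed, then (10), (7) and (11) would give

$$V(x^+,w)\le e^{\psi_h(w)+2\delta}(\rho e^\delta+\mu bs)|x|_{S_h}\le\rho e^{3\delta+\xi/2}V(x,w).$$

This is impossible because $3\delta=\varepsilon/2<\xi/2$. ■

The second property controls the changes of $V$ at episodes. Charging a constant factor to each episode would lose a power of $\varepsilon$ in the dwell time, so we bound the changes in total.

**Proposition 3.** Let $w^0$ be balanced for some list. Let $\mathcal L_1\supseteq\dots\supseteq\mathcal L_p$ be lists, and put $w^t=W(\mathcal L_t,w^{t-1})$. Then $0\le w_i^p-w_i^0\le2\mu H$ for every $i$. □

**Proof.** Split $\{1,\dots,p\}$ into at most $H$ intervals on which $\lfloor\log_2\#\mathcal L_t\rfloor$ is constant. Let $\{t_1,\dots,t_2\}$ be one of them.

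Take $w^*$ from Lemma 3(i) for $\mathcal L_{t_2}$. Shift its coordinates by a common multiple of $\delta$ so that $w^*\ge w^{t_1-1}$, with equality in some coordinate. For $t_1\le t\le t_2$, we have $\mathcal L_t\supseteq\mathcal L_{t_2}$ and $\#\mathcal L_t\le2\#\mathcal L_{t_2}$. Hence $w^*$ is balanced for each of these lists. Lemma 3(iii) and induction give $w^{t_2}\le w^*$.

By Lemma 3(ii), applied to both $w^*$ and $w^{t_1-1}$, every coordinate of $w^*-w^{t_1-1}$ is at most $2\mu$. Summing over the intervals proves the claim. ■

## VII. Stability guarantees

### A. Bound along the solutions to $\mathcal H$

Let

$$M:=4JH(\Lambda/\varepsilon)^m.$$

By (6) and (8),

$$M\le C\,\varepsilon^{-d}\ln(2/\varepsilon). \tag{15}$$

The constant $C$ depends only on $n,m,\mu,r,a,b,\rho$, and can be taken independent of $\rho\in[1/2,1)$.

**Theorem 1.** For any plant (3), every solution to $\mathcal H$ satisfies

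$$|x(k,j)|\le\sqrt2\,\mu\,e^{\varepsilon M(\nu+1)}\sigma^k|x(0,0)|\qquad\text{and}\qquad j\le M(\nu+1)$$

on its domain, where $\nu=\nu(\kappa(0,0),\kappa(0,0)+k)$. □

**Proof.** An episode at physical time $0$, caused by arbitrary initial data, does not change $x$. Let $(\mathcal L_0,w^0)$ be the controller variables after this episode, or the initial ones if there is none. We may take the solution maximal and $j$ as large as possible for the given $k$.

Number the episodes at physical times $1,\dots,k$ by $t=1,\dots,p$. Each is caused by a true transition of the plant. Let $\xi_t>\varepsilon$ be the corresponding quantity in Proposition 2, and let $(\mathcal L_t,w^t)$ be the updated variables. At every other transition, $V$ is multiplied by at most $\sigma$. At episode $t$, it is multiplied by at most $\exp\sum_i(w_i^t-w_i^{t-1})$. Therefore

$$V(x(k,j),w^p)\le\sigma^k\exp\Big(\sum_{t=1}^p\xi_t+\sum_{i=1}^J(w_i^p-w_i^0)\Big)V(x(0,0),w^0). \tag{16}$$

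*Resets.* The transitions of one regime cause at most one reset. This is clear for a singleton. In any other regime, the first reset puts the candidate of Lemma 1 in the list, and this candidate passes all remaining transitions of the regime. There are thus at most $\nu$ resets.

*First sum in (16).* Cut the sequence of episodes after each reset, which gives at most $\nu+1$ parts. If an episode leaves $N''$ survivors out of $N'$ candidates, the failing fraction is

$$\frac{N'-N''}{N'}\le\sum_{l=N''+1}^{N'}\frac1l.$$

Within one part, the failing fractions therefore add up to at most $\sum_{l=1}^N1/l\le H$. Proposition 2 gives $\sum_t\xi_t^m\le2J\Lambda^mH(\nu+1)$. As $\xi_t>\varepsilon$ and $m\ge1$,

$$p\,\varepsilon\le\sum_t\xi_t\le\varepsilon^{1-m}\sum_t\xi_t^m\le\tfrac12\varepsilon M(\nu+1). \tag{17}$$

*Second sum in (16).* Now cut the sequence before each reset. In each of the at most $\nu+1$ parts, the lists $\mathcal L_t$ are nested. Proposition 3, together with $\Lambda\ge\mu$ and $\varepsilon\le1$, gives

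$$\sum_i(w_i^p-w_i^0)\le2\mu JH(\nu+1)\le\tfrac12\varepsilon M(\nu+1). \tag{18}$$

The bound on $x$ follows from (16)–(18), (9) and $w^p\ge w^0$. Finally, (17) and $M\ge2$ give $j\le p+1\le M(\nu+1)$. ■

### B. General stability condition

**Theorem 2.** Let the plant belong to $\mathcal P(\tau,\nu_0)$, and suppose that

$$\lambda:=\rho\,e^{\varepsilon(1+M/\tau)}<1.$$

Then $\mathcal A$ is UGES for $\mathcal H$. More precisely, every solution satisfies

$$|x(k,j)|\le\Gamma\lambda^k|x(0,0)|,\qquad\Gamma:=\sqrt2\,\mu\,e^{\varepsilon M(\nu_0+1)}. \tag{19}$$

□

**Proof.** Inserting (4) into Theorem 1 gives (19). Since $j\le k+1$, we have $\lambda^k\le\lambda^{-1/2}\lambda^{(k+j)/2}$. ■

The conclusion is that of [1, Thm. 2(iii)]. The factor in (16) corresponds to the product $\pi$ whose decay is assumed there. Here its decay is derived from (4). The feasibility hypothesis [1, Thm. 4(iv)] has no counterpart, and the frequency of episodes, restricted by assumption in [1, Thm. 4(v)], is bounded by Theorem 1.

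### C. Optimality

A *deterministic causal controller* is any sequence of maps $u(k)=\phi_k(x(0),\dots,x(k))$. It may use arbitrarily large inputs and may depend on all constants of the plant class.

**Theorem 3.** There are $c,c'>0$, depending only on $n,m,\mu,r,b$, such that the following hold for every deterministic causal controller and $x(0)=\mathbf e_1$.

(i) For every $\tau\ge1$, some plant in $\mathcal P(\tau,2)$ gives

$$|x(k)|\ge\big(\rho\,e^{c\tau^{-1/d}}\big)^k\qquad\text{whenever }n\text{ divides }k.$$

(ii) Let $0<\varepsilon\le1/(4n)$ and $p=\lfloor c'\varepsilon^{-d}\rfloor$. Some plant that is certified at all times by one element of $\mathcal Q$ gives

$$x(ni)=\big(\rho^n(1+4n\varepsilon)\big)^i\,\mathbf e_1,\qquad i=0,\dots,p.$$

□

**Proof.** We first generate a trajectory and afterwards find a plant that produces it.

*Step 1: a family of certificates.* Put

$$\omega=\frac{\mu-1}{\mu+1},\qquad\beta=(1-\omega)b,\qquad r_0=\min\Big\{\frac r{\sqrt{nm}},\frac\omega{n\beta}\Big\}.$$

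Let $\mathcal K$ be the cube of $m\times n$ matrices with entries in $[-r_0,r_0]$. Let $Z$ be the shift defined by $Zx=(x_2,\dots,x_n,0)$. For $K\in\mathcal K$, define

$$L_K=I-\beta\sum_{l=1}^{n-1}K_{1l}Z^l,\qquad S_K=(1-\omega)^{-2}L_K^\top L_K.$$

We have $\|K\|\le r$ and $\|L_K-I\|\le\omega$. Since $(1+\omega)/(1-\omega)=\mu$, the pair $(K,S_K)$ belongs to $\mathcal Q$.

Say that $K$ *explains* a transition $(x,u,x^+)$ with $x\ne0$ if

$$|L_Kx^+|\le\rho|L_Kx|+\beta|u-Kx|. \tag{20}$$

In that case, let $y$ be $x^+$ divided by the right-hand side of (20), and set

$$B=\beta\,y\,\frac{(u-Kx)^\top}{|u-Kx|},\qquad A=\rho\,y\,\frac{(L_Kx)^\top L_K}{|L_Kx|}-BK,$$

with $B=0$ if $u=Kx$. Then $Ax+Bu=x^+$. Since $|L_Ky|\le1$, the pair $(K,S_K)$ certifies $(A,B)$. Moreover $\|B\|\le\beta/(1-\omega)=b$ and $\|A\|\le\rho\mu+br\le a$.

*Step 2: one round.* Fix $\eta\in(0,1]$. A round lasts $n$ steps and starts at $x=s_0\mathbf e_1$ with $s_0>0$. In each of its first $n-1$ steps, we answer the input $u$ with

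$$x^+=\rho\,(\beta u_1,x_1,\dots,x_{n-1}).$$

Before each of these steps, $x\neq0$ and $x_n=0$. Using $x_n=0$ and comparing coordinates gives

$$L_Kx^+=\rho\big(Z^\top L_Kx+\beta(u-Kx)_1\mathbf e_1\big).$$

Hence every $K\in\mathcal K$ explains these transitions.

After them, $x_n=s:=\rho^{n-1}s_0$. In the last step, we answer any input with

$$x^+=\rho(1+\eta)s\,\mathbf e_1.$$

The round thus multiplies the state by $\rho^n(1+\eta)$.

*Step 3: few gains are excluded by a round.* Suppose that $K$ does not explain the last step. Since $L_K\mathbf e_1=\mathbf e_1$, this means

$$\rho|L_Kx|+\beta|u-Kx|<\rho(1+\eta)s.$$

As $(L_Kx)_n=s$ and $(1+\eta)^2-1\le3\eta$, we obtain

$$|(L_Kx)_{n-l}|<\sqrt{3\eta}\,s\quad(1\le l<n),\qquad\quad|u-Kx|<\eta s/\beta. \tag{21}$$

Draw $K$ uniformly from $\mathcal K$. The vectors $x$ and $u$ do not depend on $K$. We have

$$(L_Kx)_{n-l}=x_{n-l}-\beta\sum_{i<l}K_{1i}x_{n-l+i}-\beta sK_{1l}.$$

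Given $K_{11},\dots,K_{1,l-1}$, the $l$-th condition in (21) therefore has probability at most $\sqrt{3\eta}/(\beta r_0)$. Given the first $n-1$ columns of $K$, the final condition confines each entry of the last column to an interval of length $2\eta/\beta$. So (21) has probability at most

$$c_0\eta^d,\qquad c_0:=3^{(n-1)/2}(\beta r_0)^{-(n+m-1)}\ge1.$$

If $pc_0\eta^d\le1/2$, a union bound shows that any $p$ consecutive rounds are explained by a single $K$. By Step 1, they are produced by matrices that obey the bounds in (3) and form one regime. As the controller is deterministic, it reproduces the same trajectory when these matrices are fixed in advance.

*Step 4: conclusion.* For (i), take $p=\lceil\tau\rceil\le2\tau$ and $\eta=(4c_0\tau)^{-1/d}$. Concatenate blocks of $p$ rounds, choosing one $K$ for each block. Each block has length at least $\tau$, so the plant belongs to $\mathcal P(\tau,2)$. Since $1+\eta\ge e^{\eta/2}$, the claim holds with $c=(4c_0)^{-1/d}/(2n)$.

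For (ii), take $\eta=4n\varepsilon$ and $c'=(4n)^{-d}/(2c_0)$. After $p$ rounds, continue with $(A,B)=(0,0)$, which every element of $\mathcal Q$ certifies. ■

Item (ii) also gives a lower bound on the number of episodes. Consider any deterministic scheme that tests $V(x^+)\le\sigma V(x)$ for a positive definite $V$, positively homogeneous of degree one, and that changes $V$ only after a violation. Since $\rho^n(1+4n\varepsilon)>\sigma^n$, each of the $p$ rounds contains a violation. For a single regime, the count $O(\varepsilon^{-d}\ln(1/\varepsilon))$ of Theorem 1 is therefore optimal up to the logarithm.

To compare Theorems 2 and 3, let $\tau^*(\rho)$ be the infimum of the $\tau\ge1$ for which one deterministic causal controller achieves $x(k)\to0$ for all plants in $\mathcal P(\tau,2)$ and all initial states. For fixed $\rho$, let $\lambda^*(\tau)$ be the infimum, over deterministic causal controllers, of the worst value of $\limsup_k|x(k)|^{1/k}$ on that class.

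**Corollary 1.** For $\rho\in[1/2,1)$ and $\gamma=\ln(1/\rho)$,

$$(c/\gamma)^{d}\le\tau^*(\rho)\le C\,(3/\gamma)^{d}\ln(6/\gamma).$$

For each $\rho\in(0,1)$ and all sufficiently large $\tau$,

$$c\,\tau^{-1/d}\le\ln\frac{\lambda^*(\tau)}{\rho}\le2\Big(\frac{C\ln\tau}{\tau}\Big)^{1/d}.$$

□

**Proof.** Both lower bounds follow from Theorem 3(i). For the upper bounds, note that $\tau\ge M$ gives $\lambda\le\rho e^{2\varepsilon}$ in Theorem 2. For the first, take $\varepsilon=\gamma/3$ and use (15). For the second, take $\varepsilon=(C\ln\tau/\tau)^{1/d}$. When $\tau$ is large, we have $2/\tau\le\varepsilon\le1$ and $\rho e^{2\varepsilon}<1$, and (15) gives $M\le\tau$. ■

### D. Case studies

*1) Plants that eventually admit one certificate.* Suppose that one element of $\mathcal Q$ certifies $(A(k),B(k))$ for all $k\ge k_0$. Then $\nu(l,k)\le k_0+1$ for all $l\le k$. If $\sigma<1$, Theorem 1 gives UGES with rate $\sigma$ and at most $M(k_0+2)$ episodes. In [1, Cor. 1], the matrices must eventually stay in the set handled by the gain that the algorithm has computed. Here it is enough that a suitable gain exists.

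**Remark 1.** In this case, convergence can be obtained without prior bounds, by a search in the spirit of [8]. At level $i=1,2,\dots$, use the design with $\mu=r=b=2^i$, $\rho=\exp(-2^{-i})$ and $\varepsilon=2^{-i-1}$. Replace each reset by a move to the next level, with its full list and balanced weights.

The last display in the proof of Proposition 2, with $s=0$, shows that the candidate whose gain was applied fails at every violation, whatever the plant. So each level has finitely many episodes. Suppose that the plant is bounded and that, from some time on, one gain contracts one quadratic norm at a fixed rate below one. By Lemma 1, a sufficiently high level is then never left. Hence the episodes stop, and $x$ tends to zero exponentially. □

*2) Slowly varying plants.* Write $\Theta(k)=[A(k)\ B(k)]$, and suppose that each frozen pair is certified with a rate $\rho_0<\rho$. Its certificate remains valid, with rate $\rho$, within distance $\Delta=(\rho-\rho_0)/(\mu\sqrt{1+r^2})$. Start a new regime whenever $\Theta$ is farther than $\Delta$ from its value at the start of the current one. This gives

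$$\nu(l,k)\le1+\frac1\Delta\sum_{t=l}^{k-2}\|\Theta(t+1)-\Theta(t)\|.$$

Small average variation therefore implies (4), with no convexity assumption on the set of models. We do not claim that the resulting dwell time is optimal for this smaller class.

*3) Additive disturbances.* Because fast variation is allowed, small relative disturbances can be absorbed into the plant. We split time according to the size of the disturbance, a device also used in [5].

**Corollary 2.** In Theorem 2, suppose that (4) holds with certificates of rate $\rho_0<\rho$, and that $\|A(k)\|\le a-\vartheta$, where $\vartheta=(\rho-\rho_0)/\mu$. If a disturbance $v(k)$ is added to the right-hand side of the state equation in (3), then for $k\ge1$,

$$|x(k)|\le\Gamma\lambda^k|x(0)|+\Gamma\Big(1+\frac{a+br}{\vartheta}\Big)\max_{0\le t<k}\lambda^{k-1-t}|v(t)|.$$

□

**Proof.** At each time with $0<|v(t)|\le\vartheta|x(t)|$, absorb $v(t)$ by adding $v(t)x(t)^\top/|x(t)|^2$ to $A(t)$. This matrix has norm at most $\vartheta$, so the modified plant belongs to $\mathcal P(\tau,\nu_0)$.

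If no $t<k$ has $|v(t)|>\vartheta|x(t)|$, apply (19). Otherwise let $t$ be the last such time. Then $|x(t+1)|\le(1+(a+br)/\vartheta)|v(t)|$. Apply (19) from time $t+1$, which is allowed because it holds for every initial state of $\mathcal H$. ■

## VIII. Illustration

Consider the scalar plant

$$x(k+1)=\alpha(k)\big(2x(k)+s(k)u(k)\big),\qquad1\le|\alpha(k)|\le2.$$

The sequence $\alpha$ is otherwise arbitrary and may change sign at every step. Let $s(k)=1$ before an unknown time $k_0$, and $s(k)=-1$ from then on.

The gains $-2$ and $2$ certify the two periods, with $S=1$ and any $\rho$. Take $r=b=2$ and $\sigma<1$. Since $\nu(l,k)\le2$, Theorem 1 gives UGES and at most $3M$ episodes, with constants independent of $\alpha$ and $k_0$.

Suppose instead that the scheme of [1] has held a gain with $|2+K|<1$ for $T$ consecutive steps before $k_0$. By Proposition 1, it keeps that gain forever. Since $|2-K|>3$, the state diverges unless $x(k_0)=0$.

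## IX. Conclusions

For bounded plants that are piecewise quadratically stabilizable with known bounds, event-triggered adaptation can guarantee uniform exponential stability with no assumption on closed-loop solutions, on excitation, or on the speed of the matrices. For deterministic controllers and a small margin $\gamma$, the required dwell time is of order $\gamma^{-m-(n-1)/2}$, up to a factor $\ln(1/\gamma)$.

We have not determined whether this logarithm is necessary, or whether the list can be represented more economically. The lower bound also leaves open what randomized controllers can achieve when stability is required only with high probability.

## Appendix: Proof of Lemma 2

Assume $|x|=1$. For a unit vector $z$, write $P(z)=2\mu^2I-(2\mu^2-1)zz^\top$. For $y\in\mathbb R^n$, let $y_\perp$ be its component orthogonal to $x$.

We first find a $z$ for which the inequality holds with no loss. For $t\in[1,\mu^2]$, put

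$$T_t=2\mu^2I-S/t\succeq\mu^2I,\qquad v_t=T_tx/|x|_{T_t}.$$

The number $|v_t|^2=x^\top T_t^2x/x^\top T_tx$ lies between the extreme eigenvalues of $T_t$. It is thus at most $2\mu^2-1$ at $t=1$, and at least $2\mu^2-1$ at $t=\mu^2$. By continuity, we can fix $t$ with $|v_t|^2=2\mu^2-1$. Set $z=v_t/|v_t|$ and

$$R:=P(z)-S/t=T_t-v_tv_t^\top.$$

Then $Rx=0$, and

$$y^\top Ry=\min_{s\in\mathbb R}|y-sx|_{T_t}^2\ge\mu^2|y_\perp|^2. \tag{22}$$

We now replace $z$ by a net point. Choose $i$ with $|z-z_i|\le\sqrt\delta/(4\mu^4)$. Since $\|zz^\top-z_iz_i^\top\|\le|z-z_i|$, the matrix $E=P_i-P(z)$ satisfies $\|E\|\le\sqrt\delta/(2\mu^2)$. Put

$$\alpha=\frac{x^\top Ex}{x^\top Sx},\qquad F=E-\alpha S,\qquad\zeta=\frac1t+\alpha.$$

Then $x^\top Fx=0$, $\|F\|\le(1+\mu^2)\|E\|\le\sqrt\delta$, and

$$P_i=\zeta S+R+F.$$

Evaluating this identity at $x$ gives $\zeta=|x|_{P_i}^2/|x|_S^2\ge\mu^{-2}$.

Write $y=sx+y_\perp$. As $F$ is symmetric and $x^\top Fx=0$,

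$$y^\top Fy=y_\perp^\top F(y+sx)\ge-2\sqrt\delta\,|y_\perp||y|.$$

Together with (22), this yields

$$y^\top(R+F)y\ge\mu^2|y_\perp|^2-2\sqrt\delta\,|y_\perp||y|\ge-\frac{\delta}{\mu^2}|y|^2\ge-\delta\zeta|y|_S^2.$$

Hence $P_i\succeq(1-\delta)\zeta S\succeq e^{-2\delta}\zeta S$, because $\delta\le1/6$. Taking square roots of the quadratic forms proves the lemma. ■
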